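# A SHORT CONVERGENCE PROOF FOR ITERATED HARD SHRINKAGE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The iterated hard shrinkage algorithm of Bredies and Lorenz minimizes least squares functionals on $\ell^2$ with a bounded linear operator and an $\ell^p$-penalty whose weights are bounded away from zero. A short, self-contained proof of their convergence theorem is given: the iterates converge in norm with rate $\mathcal O(\lambda^n)$, $\lambda<1$, if $1<p\le2$, and with rate $\mathcal O(n^{-1/2})$ if $p=1$ and the operator is injective. For $p>1$ the proof uses the strong convexity of the penalty underlying the algorithm. For $p=1$ it shows that the whole iteration takes place in a finite-dimensional space. Neither optimality conditions nor Bregman distance estimates are needed.

**Key words.** sparsity constraints, iterated hard shrinkage, generalized conditional gradient method, convergence rates

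**AMS subject classifications.** 46N10, 49M05, 65K10

## 1. Introduction.

We are concerned with the minimization of

$$\Psi(u)=\frac{\|Ku-f\|^2}{2}+\sum_k w_k|u_k|^p \tag{1.1}$$

over the real sequence space $\ell^2$. Here $K:\ell^2\to\mathcal H$ is a bounded linear operator into a real Hilbert space, $f\in\mathcal H$, $w_k\ge w_0>0$ and $1\le p\le2$. Such functionals regularize inverse problems whose solutions are sparse in an orthonormal basis [4], with $u$ the sequence of coefficients.

Bredies and Lorenz [1] introduced iterated hard shrinkage for (1.1) as an instance of the generalized conditional gradient method [3]. They proved linear convergence for $p>1$, and the rate $n^{-1/2}$ for $p=1$ and injective $K$. Their proof first bounds the functional values and then estimates a Bregman distance at the minimizer from below. For $p>1$ this is combined with a Lipschitz estimate for the search directions. For $p=1$ it controls only the tail of the error, and a compactness lemma recovers the remaining coordinates. Later work is related in three ways.

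*Functional values* [7, 9, 10]. The descent analysis of conditional gradient methods, for which see already [5], is by now standard. In particular, Ghadimi [7] and Peña [10] obtain linear rates for strongly convex penalties in finite dimensions. Kunisch and Walter [9] treat Banach spaces, with backtracking steps and a growth condition on the Bregman distance.

*Error bounds* [2]. For $p=1$ and injective $K$, the Bregman–Taylor estimate [2, Lemma 3] bounds the squared error by a multiple of the excess of the functional on each sublevel set. Together with the descent analysis, this is the shortest route to the rate $n^{-1/2}$ that we know from the literature. It still requires the subdifferential at the minimizer, a tail estimate, and an argument coupling the tail to the other coordinates.

*Finite supports* [4, 8]. Splitting off finitely many coordinates is a device already used in [1, 4]. Garrigos, Rosasco and Villa [8] show that the iterates of *soft* thresholding stay in a finite-dimensional space, and deduce strong convergence and rates. Their proof relies on nonexpansiveness, which the discontinuous hard shrinkage lacks.

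Our contribution is a proof of the full theorem of [1] in which the Bregman estimates and the lemmas built on them disappear. For $p>1$ we observe that the modified penalty of [1] is strongly convex on all of $\ell^2$, so that the argument known from [7, 10] applies. For $p=1$ we carry the idea of [8] over to hard shrinkage by looking at the search directions: the gradients converge in norm, so all directions lie in one finite-dimensional space, on which an injective $K$ is bounded below. This step is the one that, to our knowledge, is new for this algorithm. The standard descent estimates are proved again here, and the only result we quote is the textbook existence theorem for convex minimization.

Section 2 recalls the algorithm and states the theorem. Section 3 contains the estimates common to all $p$, and §4 derives the two rates.

## 2. The algorithm and the main result.

If $f=0$, the starting point $u^0=0$ is the unique minimizer, so we assume $f\ne0$. Following [1], let $S=\bigl(\|f\|^2/(2w_0)\bigr)^{1/p}$ and

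$$\varphi_p(t)=\begin{cases}|t|^p, & |t|\le S,\\[2pt] \frac p2S^{p-2}\bigl(t^2+(\frac2p-1)S^2\bigr), & |t|>S,\end{cases} \tag{2.1}$$

$$H_p(x)=\begin{cases}\operatorname{sgn}(x)\,(|x|/p)^{1/(p-1)}, & |x|\le pS^{p-1},\\[2pt] S^{2-p}x/p, & |x|>pS^{p-1}.\end{cases} \tag{2.2}$$

For $p=1$ the first line of (2.2) means $H_1(x)=0$ for $|x|\le1$. The modified penalty and functional, both with values in $[0,\infty]$, are

$$\Phi(u)=\sum_kw_k\varphi_p(u_k),\qquad \tilde\Psi(u)=\frac{\|Ku-f\|^2}{2}+\Phi(u).$$

**ALGORITHM 2.1** ([1]). Start from $u^0=0$ and repeat for $n=0,1,\dots$:

1. **Direction.** Compute $g^n=K^*(f-Ku^n)$, $v^n_k=H_p(g^n_k/w_k)$ and $d^n=v^n-u^n$.
2. **Step size.** With $D_n=\Phi(u^n)-\Phi(v^n)+\langle g^n,d^n\rangle$, take
$$s_n=\min\Bigl\{1,\frac{D_n}{\|Kd^n\|^2}\Bigr\}\ \text{ if }Kd^n\ne0,\qquad s_n=1\ \text{ otherwise.}$$
3. **Update.** Put $u^{n+1}=u^n+s_nd^n$.

**THEOREM 2.2** (Bredies and Lorenz [1]). *Let $K$, $f$ and $w_k$ be as in* (1.1), *and let $\{u^n\}$ be generated by Algorithm 2.1.*

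1. *If $1<p\le2$, then $\Psi$ has a unique minimizer $u^*$, and $\|u^n-u^*\|\le C\lambda^n$ for some $C>0$, $0<\lambda<1$ and all $n\ge0$.*
2. *If $p=1$ and $K$ is injective, then $\Psi$ has a unique minimizer $u^*$, and $\|u^n-u^*\|\le Cn^{-1/2}$ for some $C>0$ and all $n\ge1$.*

## 3. Descent properties.

In this section $1\le p\le2$ is arbitrary. We set

$$\mu=w_0\,p(p-1)S^{p-2},$$

which is positive for $p>1$ and zero for $p=1$.

**LEMMA 3.1.** *For all $t,x\in\mathbf R$:*

(a) $\varphi_p(t)\ge|t|^p$;

(b) $\Phi-\frac\mu2\|\cdot\|^2$ *is convex on $\ell^2$;*

(c) $H_p(x)$ *minimizes $t\mapsto\varphi_p(t)-xt$, and $|H_p(x)|\le S^{2-p}|x|$.*

*Proof.* The function $\varphi_p$ is even and continuous, $\varphi_p(0)=0$, and

$$\varphi_p'(t)=p\max\{t^{p-1},\,S^{p-2}t\}\qquad(t>0). \tag{3.1}$$

Integration gives (a). On both $(0,S)$ and $(S,\infty)$ we have $\varphi_p''\ge p(p-1)S^{p-2}=\mu/w_0$. Hence the even function $w_k\varphi_p(t)-\frac\mu2t^2$ has a nondecreasing, nonnegative derivative on $(0,\infty)$, and is convex. Summing over $k$ gives (b).

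If $H_p(x)\ne0$, then (2.2) and (3.1) show that $\varphi_p'(H_p(x))=x$. Minimality follows from convexity, and the bound from $|\varphi_p'(t)|\ge S^{p-2}|t|$. If $H_p(x)=0$, then either $x=0$, or $p=1$ and $|x|\le1$. In both cases $\varphi_p(t)-xt\ge0$ by (a), so $0$ is a minimizer. ∎

A proper, convex, lower semi-continuous and coercive functional on a Hilbert space attains its minimum [6, Chapter II, Proposition 1.2]. This applies to $\Psi$ by Fatou's lemma and the bound $\Psi(u)\ge w_0\|u\|^p$. From now on, $u^*$ is *any* fixed minimizer of $\Psi$.

Since $w_0|u_k^*|^p\le\Psi(u^*)\le\Psi(0)=w_0S^p$, all coordinates of $u^*$ lie in $[-S,S]$. With (a) we get

$$\tilde\Psi(u^*)=\Psi(u^*)\le\Psi(u)\le\tilde\Psi(u)\qquad(u\in\ell^2).$$

Thus $u^*$ also minimizes $\tilde\Psi$, and $r_n=\tilde\Psi(u^n)-\tilde\Psi(u^*)$ is nonnegative.

**LEMMA 3.2.** *Algorithm 2.1 is well defined, $0\le s_n\le1$, and*

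$$r_n\le D_n,\qquad r_{n+1}\le\Bigl(1-\frac{s_n}{2}\Bigr)r_n, \tag{3.2}$$

$$\mu\|d^n\|^2\le4D_n,\qquad \mu\|u^n-u^*\|^2+\|K(u^n-u^*)\|^2\le4r_n. \tag{3.3}$$

*Proof.* Suppose that $u^n\in\ell^2$ and $\Phi(u^n)<\infty$, as is the case for $n=0$. By Lemma 3.1(c), applied in each coordinate, $v^n$ belongs to $\ell^2$ and minimizes the convex functional

$$J_n(z)=\Phi(z)-\langle g^n,z\rangle .$$

In particular $J_n(v^n)\le J_n(0)=0$, so $\Phi(v^n)<\infty$. Therefore $D_n=J_n(u^n)-J_n(v^n)$ is finite and nonnegative, $s_n\in[0,1]$, and $\Phi(u^{n+1})<\infty$ by convexity. By induction, the algorithm is well defined.

Expanding the square gives

$$\tilde\Psi(z)-\tilde\Psi(u^n)=J_n(z)-J_n(u^n)+\tfrac12\|K(z-u^n)\|^2 .$$

For $z=u^*$ the right-hand side is at least $-D_n$, whence $r_n\le D_n$. For $z=u^{n+1}$, the convexity of $J_n$ and the inequality $s_n\|Kd^n\|^2\le D_n$ yield

$$r_{n+1}-r_n\le-s_nD_n+\tfrac12s_n^2\|Kd^n\|^2\le-\tfrac12s_nD_n\le-\tfrac12s_nr_n .$$

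This proves (3.2).

Finally, if $y$ minimizes a proper functional $J$ and $J-q/2$ is convex for a quadratic form $q$, then

$$J(y)\le J\Bigl(\frac{x+y}2\Bigr)\le\frac{J(x)+J(y)}2-\frac{q(x-y)}8,$$

that is, $q(x-y)\le4\bigl(J(x)-J(y)\bigr)$. By Lemma 3.1(b), this applies to $J_n$ with $q(z)=\mu\|z\|^2$ and $y=v^n$, and to $\tilde\Psi$ with $q(z)=\mu\|z\|^2+\|Kz\|^2$ and $y=u^*$. Taking $x=u^n$ gives (3.3). ∎

## 4. Convergence rates.

By (3.2), a lower bound on the step sizes gives a rate for $r_n$. For $p>1$, (3.3) provides such a bound and also converts the rate into one for $\|u^n-u^*\|$. For $p=1$ we need the next two statements, neither of which assumes injectivity.

**LEMMA 4.1.** *Let $p=1$ and $M=\bigl(2+S\|K\|^2/w_0\bigr)^2\|f\|^2$. Then $r_n\le2M/n$ for $n\ge1$.*

*Proof.* By (3.2), $\tilde\Psi(u^n)\le\tilde\Psi(0)=\|f\|^2/2$. Hence $r_n\le M$ and $\|f-Ku^n\|\le\|f\|$. The latter gives $\|Ku^n\|\le2\|f\|$ and, by Lemma 3.1(c), $\|v^n\|\le S\|K\|\|f\|/w_0$. Thus $\|Kd^n\|^2\le M$.

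Whether $s_n=1$ or $s_n=D_n/\|Kd^n\|^2$, it follows that $s_n\ge r_n/M$. As long as $r_{n+1}>0$, (3.2) therefore implies

$$\frac1{r_{n+1}}\ge\frac1{r_n}\Bigl(1-\frac{r_n}{2M}\Bigr)^{-1}\ge\frac1{r_n}+\frac1{2M}.$$

Summation proves the claim. ∎

**PROPOSITION 4.2.** *Let $p=1$. Then $u^*$ and all iterates $u^n$ lie in one finite-dimensional subspace $X\subset\ell^2$.*

*Proof.* By (3.3) and Lemma 4.1, $Ku^n\to Ku^*$. Hence $g^n\to g^*:=K^*(f-Ku^*)$ in $\ell^2$. Choose $N$ such that $\|g^n-g^*\|\le w_0/2$ for $n\ge N$, and let

$$I=\{k:|g_k^*|>w_0/2\},$$

a finite set. For $n\ge N$ and $k\notin I$ we have $|g_k^n|\le w_0\le w_k$, so $v_k^n=0$.

Let $X$ be spanned by $u^*$, $v^0,\dots,v^{N-1}$ and the unit vectors $e_k$, $k\in I$. Then $X$ contains every $v^n$. Since $u^0=0$ and $u^{n+1}=(1-s_n)u^n+s_nv^n$, it contains every $u^n$. ∎

*Proof of Theorem 2.2.* Let $1<p\le2$ and put $\sigma=\mu/(\mu+4\|K\|^2)\in(0,1]$. If $s_n<1$, the first inequality in (3.3) gives

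$$s_n=\frac{D_n}{\|Kd^n\|^2}\ge\frac{\mu}{4\|K\|^2}\ge\sigma .$$

So $s_n\ge\sigma$ for all $n$, and (3.2) and (3.3) yield

$$\|u^n-u^*\|^2\le\frac{4r_n}\mu\le\frac{4r_0}\mu\Bigl(1-\frac\sigma2\Bigr)^n .$$

This is the first estimate, with $\lambda=(1-\sigma/2)^{1/2}$.

Now let $p=1$ and let $K$ be injective. On the finite-dimensional space $X$ of Proposition 4.2, $\|z\|\le\gamma\|Kz\|$ holds for some $\gamma>0$. By (3.3) and Lemma 4.1,

$$\|u^n-u^*\|^2\le\gamma^2\|K(u^n-u^*)\|^2\le4\gamma^2r_n\le\frac{8\gamma^2M}{n}.$$

In both cases $u^n\to u^*$. The iterates do not depend on which minimizer $u^*$ was fixed, so the minimizer is unique. ∎

*Remark 4.3.* For $p=1$, the space $X$ consists of finitely supported sequences. Indeed, each $v^n$ has finite support because $g^n\in\ell^2$. Moreover, if $u_k^*\ne0$, differentiating $\Psi$ in the $k$th coordinate gives $|g_k^*|=w_k$, so $k\in I$. The second part of Theorem 2.2 therefore holds, with the same proof, if $K$ is merely injective on finitely supported sequences. This is the finite basis injectivity property of [2], and the extension can also be obtained from the error bound proved there.

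## 5. Conclusion.

Both rates of [1] follow from strong convexity on a subspace containing the iterates and the minimizer. For $1<p\le2$ this subspace is $\ell^2$, and the strong convexity comes from the modified penalty. For $p=1$ and injective $K$ it comes from the discrepancy term, because the shrinkage confines the iteration to finitely many dimensions.
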